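# Uniqueness and second order conditions for bang–bang extremals under arbitrary polyhedral approximation of the control set

Claude

*Autonomous unpublished manuscript*

**Abstract:** Second order conditions are tested by a Riccati equation when the control set is smooth, and by a linear matrix equation with jumps when it is a polyhedron. We compare the two tests when a smooth set is replaced by an arbitrary polyhedron within Hausdorff distance $\delta$. The time interval is fixed and the endpoint constraints are equalities. We work near a nondegenerate normal extremal with nonvanishing switching function, under a rank condition that holds for mechanical systems with independent inputs. For all small shifts of the constraints and tilts of the cost outside a set of measure $O(\delta^{1/12})$, the polyhedral problem has exactly one extremal in a fixed neighbourhood. This extremal is bang–bang with finitely many simple switchings and has the Morse index of the smooth one. Its jump equation approximates the Riccati equation whenever the latter is solvable. The constants do not depend on the number or shape of the faces. The rank condition cannot be omitted, and the exponent cannot exceed $1/2$.

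**Keywords:** bang–bang control, second order conditions, Q-transformation, Riccati equation, polyhedral approximation.

## 1. Introduction

Second order sufficient conditions for continuous controls are usually checked by solving a matrix Riccati equation, see Maurer, Pickenhain (1995). For bang–bang controls with values in a polyhedron, such conditions were obtained by Milyutin, Osmolovskii (1998) and Agrachev, Stefani, Zezza (2002). Maurer, Osmolovskii (2003), using the jump conditions of Osmolovskii, Lempio (2002), turned them into a test based on a *linear* equation for a matrix $Q$, with a jump of rank at most one at each switching.

Later work includes the monograph of Osmolovskii, Maurer (2012), the treatment of double switchings by Poggiolini, Spadini (2010), and the discontinuous Jacobi curves of Agrachev, Beschastnyi (2018) and Agrachev, Motta (2026). These results start from a given extremal with a known switching structure. Silva, Trélat (2010) regularize a fixed single-input bang–bang problem and prove convergence of conjugate times. Dontchev, Hager, Poore, Yang (1995) prove stability of minimizers under a coercivity condition.

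We ask what happens when a smooth control set, such as a ball of admissible thrusts, is replaced by a polyhedron. Does closeness of the two sets alone force the polyhedral problem to have a single nearby extremal, to which the bang–bang test applies and for which it gives the answer of the Riccati test?

No implicit function theorem is available for this question. The number of switchings is unbounded, singular and chattering arcs are not excluded beforehand, and the Hessian of the polyhedral Hamiltonian is a singular measure. The faces may also have arbitrarily many different sizes. Nevertheless, under assumptions (A1)–(A3) below, the answer is affirmative outside a set of problem data of measure $O(\delta^{1/12})$, uniformly over all polyhedra.

The proof borrows two ideas. The separation of grazing from transversal directions comes from the averaging lemma of Golse, Lions, Perthame, Sentis (1988). Maximal functions are used for Lipschitz estimates of flows as in Crippa, De Lellis (2008); see Bianchini, De Nitti (2022) for differentiability in measure of the flow of a fixed BV field. Here we need the derivatives of the flows to converge although those of the fields converge only as measures. Convexity makes this possible.

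Section 2 states the results. Section 3 proves an averaging estimate, and Section 4 derives from it a linearization valid at all scales. Section 5 completes the proofs. Section 6 discusses three examples.

## 2. Smooth and polyhedral control problems

### 2.1. The problem and the minimum principle

For a compact convex set $V\subset\mathbb R^m$ and a parameter $\gamma=(\kappa,\eta)\in\mathbb R^d\times\mathbb R^{2n}$, consider the problem $\mathcal P(V,\gamma)$:

$$\text{minimize } J(p)+\eta p,\qquad p=(x(0),x(T)),\tag{1}$$

$$\dot x=f(t,x,u)=a(t,x)+B(t,x)u,\qquad u(t)\in V,\qquad K(p)=\kappa .\tag{2}$$

Here $x\in\mathbb R^n$, the time $T$ is fixed, and $a,B,J,K$ are of class $C^\infty$. An asterisk denotes transposition. With a row vector $\psi$, put

$$H=\psi f,\qquad l=\alpha_0(J+\eta p)+\beta K,\qquad z=(x,\psi),\qquad v(t,z)=-B^*\psi^* .$$

Thus $-v^*$ is the switching function. Let $h(v)=\max_{u\in V}\langle v,u\rangle$.

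An admissible trajectory is an *extremal* if it has a multiplier $(\alpha_0,\beta,\psi)$ with $\alpha_0\ge0$, $\alpha_0+|\beta|>0$, $(-\psi(0),\psi(T))=l_p$ and

$$\dot z=X_0(t,z)+X_1(t,z)u,\qquad u\in\partial h(v(t,z)),\tag{3}$$

where $X_0+X_1u=(f,-H_x)$. In the normal case $\alpha_0=1$, the boundary conditions read

$$\Xi(z,\beta):=\big(K(p),\ (-\psi(0),\psi(T))-J'(p)-\beta K'(p)\big)=\gamma .\tag{4}$$

Fix a compact convex set $U$ whose support function $h_0$ is $C^\infty$ away from the origin, for instance an ellipsoid. Put $A_0=h_0''\ge0$. Let $(\hat z,\hat\beta)$ be a normal extremal of $\mathcal P(U,0)$ with control $\hat u$. We make three assumptions.

**(A1)** $\hat v(t):=v(t,\hat z(t))\ne0$ on $[0,T]$.

**(A2)** The linearization of (3), (4) along this extremal,

$$\dot{\bar x}=f_x\bar x+B\bar u,\quad \dot{\bar\psi}=-\bar\psi f_x-\bar x^*H_{xx}-\bar u^*H_{ux},\quad \bar u=-A_0(B^*\bar\psi^*+H_{ux}\bar x),\tag{5}$$

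$$K'\bar p=0,\qquad(-\bar\psi(0),\bar\psi(T))=\bar p^*l_{pp}+\bar\beta K',\tag{6}$$

has only the zero solution $(\bar z,\bar\beta)$.

**(A3)** Let $w=v_t+v_z(X_0+X_1\nabla h_0(v))$ be the time derivative of $v$. The map $z\mapsto(v(t,z),w(t,z))$ has rank $2m$ at $\hat z(t)$ for each $t\in[0,T]$.

By (A1) and (A2), the extremal extends to a smooth family $z_\gamma$ of extremals of $\mathcal P(U,\gamma)$ for small $\gamma$. We do not assume that it is a minimum.

### 2.2. The two quadratic forms and the two tests

For $\bar y\in L^2$ with $\bar y(t)\in\operatorname{range}A_0(\hat v(t))$, put $\bar u=A_0^{1/2}\bar y$ and let $\dot{\bar x}=f_x\bar x+B\bar u$. The second variation of the smooth problem is

$$\Omega^0=\langle l_{pp}\bar p,\bar p\rangle+\int_0^T\big(|\bar y|^2+2\langle H_{ux}\bar x,\bar u\rangle+\langle H_{xx}\bar x,\bar x\rangle\big)\,dt .$$

It has finite Morse index on the space $\mathcal K^0$ of pairs $(\bar x(0),\bar y)$ with $K'\bar p=0$. The associated Riccati equation is

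$$\dot Q+f_x^*Q+Qf_x+H_{xx}=G^*A_0G,\qquad G=B^*Q+H_{ux}.\tag{7}$$

Now let $V=P$ be a polyhedron, always understood to be convex and bounded. Call an extremal *regular bang–bang* if:

- its control is piecewise constant, with switching points $0<\tau_1<\dots<\tau_s<T$;
- $\partial h(v(t))$ is a vertex for $t\ne\tau_k$, and is the edge $[u(\tau_k-),u(\tau_k+)]$ at $\tau_k$;
- $D^k:=\langle\dot v(\tau_k),e_k\rangle>0$, where $e_k=u(\tau_k+)-u(\tau_k-)$.

The number $D^k$ is the quantity $D^k(H)$ of Maurer, Osmolovskii (2003). The critical subspace $\mathcal K$ consists of the variations $(\bar x(0),\xi_1,\dots,\xi_s)$ with

$$\dot{\bar x}=f_x\bar x,\qquad[\bar x]^k=Be_k\xi_k,\qquad K'\bar p=0,$$

where $[\,\cdot\,]^k$ is the jump at $\tau_k$. Writing $\bar x^k_{av}$ for the mean of the one-sided values, put

$$\Omega=\langle l_{pp}\bar p,\bar p\rangle+\sum_k\big(D^k\xi_k^2+2\langle H_{ux}\bar x^k_{av},e_k\rangle\xi_k\big)+\int_0^T\langle H_{xx}\bar x,\bar x\rangle\,dt .$$

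We use the following case of Theorems 3.1 and 3.2 in Maurer, Osmolovskii (2003), which are due to Osmolovskii.

**THEOREM 2.1** *Let a regular bang–bang extremal have a multiplier that is unique up to a positive factor. If $\Omega>0$ on $\mathcal K\setminus\{0\}$, the extremal is a strict strong minimum. If $\Omega$ takes a negative value on $\mathcal K$, it is not a Pontryagin ($L^1$-local) minimum.*

The Q-test of that paper uses the equation

$$\dot Q+f_x^*Q+Qf_x+H_{xx}=0\quad(t\neq\tau_k),\qquad b_{k+}[Q]^k=q_{k+}^*q_{k+},\tag{8}$$

where $q_{k+}=e_k^*G(\tau_k+)$ and $b_{k+}=D^k+q_{k+}Be_k$. It requires $b_{k+}>0$ for every $k$. We set

$$c_k=e_ke_k^*/D^k,\qquad S(t)=\sum_{\tau_k\le t}c_k .$$

### 2.3. Main results

**THEOREM 2.2** *Assume (A1)–(A3). There are $\rho,C>0$ and a closed ball $\Gamma$ about $\gamma=0$ with the following property. For every $\delta>0$ and every polyhedron $P$ within Hausdorff distance $\delta$ of $U$, there is a set $E\subset\Gamma$ of Lebesgue measure*

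$$|E|\le C\delta^{1/12}$$

*such that for each $\gamma\in\Gamma\setminus E$:*

*(a) The problem $\mathcal P(P,\gamma)$ has exactly one extremal with $\|x-\hat x\|_\infty\le\rho$. Its multiplier is normal and unique up to a positive factor.*

*(b) This extremal is regular bang–bang.*

*(c) The form $\Omega$ is nondegenerate on $\mathcal K$, and its index equals that of $\Omega^0$ on $\mathcal K^0$. The extremal is a strict strong minimum if this index is zero, and is not a Pontryagin minimum otherwise.*

Uniqueness in (a) holds among all measurable controls, including singular and chattering ones. Below, multipliers are normalized by $\alpha_0=1$.

**THEOREM 2.3** *In the setting of Theorem 2.2, let $\varepsilon>0$. The set $E$ can be enlarged, with $|E|\le C_\varepsilon\delta^{1/12}$ and $C_\varepsilon$ independent of $P$ and $\delta$, so that the extremal $z$ also has the following properties.*

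*(a) $\big|S(t)-\int_0^tA_0(v(s,z_\gamma(s)))\,ds\big|\le\varepsilon$ for all $t$.*

*(b) For every $\gamma'\in\Gamma$, exceptional or not, each extremal $z'$ of $\mathcal P(P,\gamma')$ with $\|x'-\hat x\|_\infty\le\rho$ is normal and satisfies*

$$\|(z'-z)-(z_{\gamma'}-z_\gamma)\|_\infty\le\varepsilon|\gamma'-\gamma| .$$

*(c) Fix a symmetric matrix $Q_T$, on which $E$ and $C_\varepsilon$ may depend. Suppose that along each $z_\gamma$, $\gamma\in\Gamma$, equation (7) has a solution $Q_\gamma$ on $[0,T]$ with terminal value $Q_T$. Then (8) has a solution with $Q(T)=Q_T$, all $b_{k+}>0$, and $\|Q-Q_\gamma\|_\infty\le\varepsilon$.*

The Borel–Cantelli lemma gives the following consequence.

**COROLLARY 2.1** *Assume (A1)–(A3), and let $P_j$ be polyhedra within distance $\delta_j$ of $U$, with $\sum\delta_j^{1/12}<\infty$. For almost every $\gamma\in\Gamma$, the conclusions of Theorem 2.2 hold for all large $j$, and the errors in Theorem 2.3 tend to zero.*

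## 3. Averaging along the Hamiltonian flow

### 3.1. Convex perturbations of the Hamiltonian

Let $\mathcal H_\delta$ be the set of convex functions $h$ on $\mathbb R^m$ with $|h-h_0|\le\delta(1+|v|)$. It contains the support function of $P$ and its sufficiently fine mollifications. From now on $\delta$ is small; for the remaining $\delta$ the theorems hold with $E=\Gamma$. Constants $C$ do not depend on $h$ or $\delta$.

Fix a thin tube around the graph of $\hat z$. On a neighbourhood of its closure we require that the rank condition hold, that $|v|\ge2r_0>0$, and that $v$ can be completed to smooth coordinates $\Upsilon_t(z)$.

Let $\Phi_0^t$ be the flow of (3) for $h=h_0$. Choose a closed ball $Z$ about $\hat z(0)$ whose images stay inside the tube, and let $Z_1$ be the concentric ball of half the radius. A *solution* will mean a pair $(z,u)$ satisfying (3) on $[0,T]$ with $z(0)\in Z$.

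We write $\mathbb B(v,r)$ for a ball and $\operatorname{av}$ for a mean value.

**LEMMA 3.1** *(a) If $h\in\mathcal H_\delta$ and $u\in\partial h(v)$, then $|u-\nabla h_0(v)|\le C\sqrt\delta$, locally uniformly in $v\neq0$.*

*(b) Every smooth convex $h$ satisfies*

$$|\nabla h(v')-\nabla h(v)|\le Cr\operatorname{av}_{\mathbb B(v,4r)}\Delta h\qquad\text{for }|v'-v|\le r .$$

*Proof.* For (a), use $r\langle u,e\rangle\le h(v+re)-h(v)$ with $|e|=1$ and $r=\sqrt\delta$.

For (b), scale to $r=1$. The Poincaré inequality and $|h''|\le\Delta h$ give an affine function $L$ with $\int_{\mathbb B(v,4)}|h-L|\le C\int_{\mathbb B(v,4)}\Delta h$. The gradient of a convex function on $\mathbb B(v,2)$ is bounded by a constant times its $L^1$ norm on $\mathbb B(v,4)$, see Evans, Gariepy (1992), Section 6.3. ∎

By (a) and Gronwall's lemma, solutions stay within $C\sqrt\delta$ of the flow $\Phi_0$, both forward and backward in time. If $h$ is smooth, (3) is the Hamiltonian system of $\psi a-h(v)$, so its flow $\Phi^t$ preserves volume.

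For the rest of this section $h\in\mathcal H_\delta$ is smooth, and

$$A=h'',\qquad\nu=\operatorname{tr}A,\qquad\alpha=\delta^{1/12},\qquad\Psi(r)=\frac{r^2}{1+r}.$$

On $[0,\infty)$ the function $\Psi$ is convex and increasing, with $\Psi(r)\le\min(r,r^2)$ and $\Psi(r+r')\le2\Psi(r)+2\Psi(r')$.

### 3.2. Short time intervals

Near any point of the tube, (A3) provides smooth time-dependent coordinates $\zeta=(v,w,y)$. Let them range over a product $O$ of balls and extend past its closure. Then (3) becomes

$$\dot\zeta=(w,b(t,\zeta))+N(t,\zeta)\,(\nabla h-\nabla h_0)(v),\tag{9}$$

where $b,N$ are smooth and independent of $h$. The last term is $O(\alpha^6)$.

Fix $0\le\chi\in C_c^\infty(O)$ and an open set $O'$ with $\operatorname{supp}\chi\subset O'\Subset O$. Write $\mathbb E F=\int F\chi\,d\zeta$.

Let $\alpha^4/2\le\ell\le\alpha^4$. Denote by $\zeta_s=(v_s,w_s,y_s)$, $0\le s\le\ell$, the trajectory issuing from $\zeta$ at a given initial time. By volume preservation, the map $\zeta\mapsto\zeta_s$ has Jacobian $1+O(\ell)$.

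**LEMMA 3.2** *Let $|e|=1$, $\mu=\langle Ae,e\rangle$ and $\mu_0=\langle A_0e,e\rangle$. Then, locally uniformly in the initial time,*

$$\mathbb E\,\Psi\Big(\Big|\frac1\ell\int_0^\ell\mu(v_s)\,ds-\mu_0(v)\Big|\Big)\le C\alpha .$$

*Proof. Step 1: grazing directions.* The integral of $\nu$ over $O$ is bounded, because $\nabla h$ is locally bounded. Define $\vartheta(\zeta)\ge0$ by $\langle Aw,w\rangle=\vartheta^2\nu$, with $\vartheta=1$ where $\nu=0$.

Suppose $\nu(v)>0$ and $\vartheta<\lambda$. Then the component of $w$ along a top eigenvector of $A(v)$ is at most $\sqrt m\,\lambda$. Such $w$ form a set of measure at most $C\lambda$. Hence

$$\int_O\nu\,1_{\vartheta<\alpha}\,d\zeta\le C\alpha,\qquad\int_O\nu\,\vartheta^{-2}1_{\vartheta\ge\alpha}\,d\zeta\le C/\alpha .\tag{10}$$

Along a trajectory we have $\dot v=w+O(\alpha^6)$, and therefore

$$\vartheta^2\nu\le\langle A_0\dot v,w\rangle+\Big\langle\frac d{ds}(\nabla h-\nabla h_0)(v),w\Big\rangle+C\alpha^6\nu .$$

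Since $\dot w$ is bounded, integration by parts gives, for each interval $I\subset[0,\ell]$,

$$\int_I\vartheta^2\nu\,ds\le C(|I|+\alpha^6)+C\alpha^6\int_I\nu\,ds .\tag{11}$$

On $O'$ define

$$F=\frac1\ell\int_0^\ell\nu(v_s)\,ds,\qquad F_1=\frac1\ell\int_0^\ell(\nu1_{\vartheta<\alpha})(\zeta_s)\,ds,$$

and extend both functions by zero. From (10) and (11),

$$F\le C\alpha^{-2}+2F_1,\qquad\int F_1\,d\zeta\le C\alpha .$$

Introduce the norm $\|\zeta\|^2=\ell^{-2}|v|^2+|w|^2+|y|^2$. Let $\mathcal M$ be the centred maximal operator for its balls. By a linear change of variables, the weak $(1,1)$ constant of $\mathcal M$ is independent of $\ell$. Put

$$\mathcal G=\{\zeta\in\operatorname{supp}\chi:\ \mathcal MF_1(\zeta)\le\alpha^{-2}\}.$$

Its complement in $\operatorname{supp}\chi$ has measure at most $C\alpha^3$. Consequently,

$$\mathbb E\,[F1_{\mathcal G^c}]\le C\alpha,\qquad F\le\mathcal MF\le C\alpha^{-2}\ \text{ on }\mathcal G.\tag{12}$$

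*Step 2: the flow on $\mathcal G$.* Let $L_s(v,w,y)=(v+sw,w,y)$. Both $L_s$ and its inverse have norm at most $2$. We claim that for $\zeta\in\mathcal G$, $\zeta'\in O'$ and $r=\|\zeta'-\zeta\|$,

$$\|\zeta_s'-\zeta_s-L_s(\zeta'-\zeta)\|\le C\alpha^2r .\tag{13}$$

Every trajectory satisfies $\|\zeta_s-L_s\zeta\|\le C\alpha^4$. This proves (13) when $r\ge\alpha^2$.

Fix $\zeta\in\mathcal G$. Let $s_*\le\ell$ be the largest time up to which

$$r/3\le\|\zeta_s'-\zeta_s\|\le3r\qquad\text{for all }\zeta'\in O'.$$

For $r<\alpha^2$ and $s\le s_*$, the ball of radius $24r$ about $\zeta_s$ lies in the image of the ball of radius $72r$ about $\zeta$. Also $|v_s'-v_s|\le3r\ell$. Lemma 3.1(b), a change of variables and (12) give

$$\int_0^{s_*}|\nabla h(v_s')-\nabla h(v_s)|\,ds\le Cr\ell^2\,\mathcal MF(\zeta)\le Cr\ell\alpha^2 .$$

By (9), the derivative of $\zeta_s'-\zeta_s$ differs from $(w_s'-w_s,0,0)$ by a vector of norm at most

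$$Cr+C\ell^{-1}|\nabla h(v_s')-\nabla h(v_s)| .$$

Variation of constants proves (13) up to time $s_*$. This improves the constant $3$ to $5/2$ for all $\zeta'$. For fixed $h$ the vector field is Lipschitz, so $s_*=\ell$.

*Step 3: two separated times.* Let $|s-s'|\ge C_1\alpha^6$, and put

$$\Sigma(\zeta)=\Big(v_s,\frac{v_{s'}-v_s}{s'-s},y\Big).$$

By (13), the map $\Sigma-L_s$ is Lipschitz on $\mathcal G$ for the norm $\|\cdot\|$, with constant $k=C\alpha^6/|s-s'|$. Choose $C_1$ so that $k\le1/4$. Then on $\mathcal G$

$$\|\Sigma\zeta-\Sigma\zeta'\|\ge(1-2k)\|L_s\zeta-L_s\zeta'\|.$$

Since $\det L_s=1$, the image under $\Sigma$ of Lebesgue measure on $\mathcal G$ has density at most $1+Ck$.

In the Euclidean norm, $|\Sigma\zeta-\zeta|\le C\ell$. Thus $\chi\le\tilde\chi\circ\Sigma$, where $\tilde\chi=\chi+C\ell\chi_1$ and $\chi_1$ is a fixed smooth cutoff equal to one on $O'$. As $\mu\ge0$, we obtain

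$$\mathbb E\,[1_{\mathcal G}\,\mu(v_s)\mu(v_{s'})]\le(1+Ck)\int\tilde\chi\,\mu(v)\,\mu(v+(s'-s)w)\,d\zeta .$$

Two integrations by parts in $w$ replace the second factor $\mu$ by $\mu_0$, with error at most $C\delta|s-s'|^{-2}\le Ck$. Replacing its argument by $v$ costs $C\ell$. Two integrations by parts in $v$ then replace the first factor by $\mu_0$, with error at most $C\delta$. Hence

$$\mathbb E\,[1_{\mathcal G}\,\mu(v_s)\mu(v_{s'})]\le\mathbb E\mu_0^2+C\ell+C\alpha^6/|s-s'| .\tag{14}$$

*Step 4: the variance.* Put

$$Y_0=\frac1\ell\int_0^\ell\mu(v_s)\,ds,\qquad Y=\frac{1_{\mathcal G}}\ell\int_0^\ell(\mu1_{\vartheta\ge\alpha})(\zeta_s)\,ds .$$

Then $0\le Y_0-Y\le F_1+F1_{\mathcal G^c}$, so $\mathbb E(Y_0-Y)\le C\alpha$.

Write $\mathbb EY^2$ as a double integral in $s,s'$. By (14), the separated times contribute at most $\mathbb E\mu_0^2+C\alpha^2|\log\alpha|$.

For the other pairs, symmetry allows us to assume $\vartheta(\zeta_{s'})\ge\vartheta(\zeta_s)\ge\alpha$, at the cost of a factor $2$. On $\mathcal G$, (11) and (12) bound the integral of $\nu(v_{s'})$ over these $s'$ by $C\alpha^6\vartheta(\zeta_s)^{-2}$. By (10), these pairs contribute at most $C\alpha^6\ell^{-1}\alpha^{-1}\le C\alpha$. Therefore

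$$\mathbb EY^2\le\mathbb E\mu_0^2+C\alpha .$$

The change of variables $\zeta\mapsto\zeta_s$, followed by two integrations by parts in $v$, gives $\mathbb E[\mu_0Y_0]=\mathbb E\mu_0^2+O(\ell)$. It follows that $\mathbb E(Y-\mu_0)^2\le C\alpha$. The lemma now follows from

$$\Psi(|Y_0-\mu_0|)\le2(Y-\mu_0)^2+2(Y_0-Y).\qquad ∎$$

### 3.3. The whole time interval

For $z\in Z$ set

$$\Theta_t(z)=\Big|\int_0^t(A-A_0)(v(s,\Phi^sz))\,ds\Big|,\qquad\Theta=\max_{0\le t\le T}\Theta_t .$$

Extend these functions by zero, and let $M$ be the Euclidean centred maximal operator.

**PROPOSITION 3.1** *For each $\lambda>0$, we have $|\{z\in Z:M\Theta(z)>\lambda\}|\le C_\lambda\delta^{1/12}$.*

*Proof.* Fix $t>0$. For small $\delta$, divide $[0,t]$ into equal intervals of a length $\ell$ allowed in Lemma 3.2. The trajectories from $Z$ lie in a fixed compact set, which is covered by finitely many sets $\{\chi>1\}$.

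On each interval apply Lemma 3.2 to finitely many vectors $e$ that determine a symmetric matrix, noting that $A_0(v_s)=A_0(v)+O(\ell)$. Volume preservation and Jensen's inequality give $\int\Psi(\Theta_t)\,dz\le C\alpha$. Since $\Psi(M\Theta_t)\le M\Psi(\Theta_t)$, the weak $(1,1)$ inequality proves the assertion for $\Theta_t$.

Finally, $A\ge0$ and $A_0$ is bounded. For any partition $(t_i)$ of $[0,T]$, this implies

$$\Theta\le\sum_i\Theta_{t_i}+C\max_i(t_{i+1}-t_i).$$

Choose a partition for which the last term is below $\lambda/2$. ∎

## 4. Linearization at all scales

### 4.1. The defect of a solution

Let $h\in\mathcal H_\delta$, not necessarily smooth. For a solution $(z,u)$, write $v(s)=v(s,z(s))$ and define the integrated excess

$$\mathcal E(t,\xi)=\int_0^t\big(h(v(s)+\xi)-h(v(s))-\langle u(s),\xi\rangle\big)\,ds,\qquad\xi\in\mathbb R^m.$$

Define $\mathcal E_0$ along the same curve, with $h_0$ and $\nabla h_0(v(s))$ in place of $h$ and $u(s)$. The *defect* of the solution is $\mathfrak d=\mathfrak d_T$, where

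$$\mathfrak d_t=\sup_{t'\le t}\ \sup_{0<|\xi|\le r_0}\frac{|\mathcal E(t',\xi)-\mathcal E_0(t',\xi)|}{|\xi|^2}.$$

It is lower semicontinuous under locally uniform convergence of $h$, uniform convergence of $z$ and weak convergence of $u$.

In the next lemma, only one of the two solutions needs a small defect. The argument is a form of the convergence of subdifferentials, see Attouch (1984).

**LEMMA 4.1** *Let $z_j,z_j'$ be solutions for $h_j\in\mathcal H_{\delta_j}$, where $\delta_j\to0$. Suppose that $z_j(0)\to z_*$, $t_j\to t_*$, $\mathfrak d_{t_j}(z_j)\to0$ and*

$$0<r_j:=\max_{[0,t_j]}|z_j'-z_j|\to0 .$$

*Then a subsequence of $\bar z_j=(z_j'-z_j)/r_j$, held constant after $t_j$, converges uniformly. On $[0,t_*]$ the limit solves (5) along $\Phi_0^tz_*$.*

*Proof.* Put $\xi_j=(v_j'-v_j)/r_j$ and $\bar u_j=(u_j'-u_j)/r_j$, and let $R$ bound $|\xi_j|$. The functions

$$g_j(s,\xi)=r_j^{-2}\big(h_j(v_j+r_j\xi)-h_j(v_j)-r_j\langle u_j,\xi\rangle\big)$$

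are nonnegative and convex in $\xi$, and $\bar u_j\in\partial_\xi g_j(s,\xi_j)$. For fixed $\xi$, the hypothesis on the defect gives

$$\int_Ig_j(s,\xi)\,ds=\tfrac12\int_I\langle A_0\xi,\xi\rangle\,ds+o(1),\tag{15}$$

uniformly in intervals $I\subset[0,t_j]$.

Let $m_j(s)$ be the sum of the values of $g_j(s,\cdot)$ at the vertices of a cube containing $\mathbb B(0,R+2)$. By convexity, $m_j(s)$ is a Lipschitz constant for $g_j(s,\cdot)$ on $\mathbb B(0,R+1)$. In particular $|\bar u_j|\le m_j$. By (15), $\int_Im_j\le C|I|+o(1)$.

Along a subsequence, $\bar z_j$ and $\int_0^t\bar u_j$ therefore converge uniformly to Lipschitz functions $\bar z$ and $\int_0^t\bar u$. Moreover, $\xi_j\to\bar v:=v_z\bar z$ uniformly.

For $|\xi|\le R+1$, integrate the inequality

$$g_j(s,\xi)-g_j(s,\xi_j)\ge\langle\bar u_j,\xi-\xi_j\rangle$$

over an interval. Approximate $\bar v$ by step functions, and use (15) and the bound on $m_j$ to pass to the limit. We obtain, almost everywhere and for all such $\xi$,

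$$\tfrac12\langle A_0\xi,\xi\rangle-\tfrac12\langle A_0\bar v,\bar v\rangle\ge\langle\bar u,\xi-\bar v\rangle .$$

Thus $\bar u=A_0\bar v$. Since $u_j$ converges uniformly by Lemma 3.1(a), the integral equation for $\bar z_j$ passes to the limit and gives (5). ∎

### 4.2. Most solutions have a small defect

**PROPOSITION 4.1** *Let $\lambda>0$, and let $h\in\mathcal H_\delta$ be smooth. The initial points in $Z_1$ whose solutions have $\mathfrak d>\lambda$ form a set of measure at most $C_\lambda\delta^{1/12}$.*

*Proof.* Consider smooth $h_j\in\mathcal H_{\delta_j}$ and points $z_j^0\to z_*$ in $Z_1$, with $\delta_j\to0$ and $M\Theta_j(z_j^0)\to0$. By Proposition 3.1, it suffices to prove that the defects of $z_j(t)=\Phi_j^tz_j^0$ tend to zero.

Choose $\Lambda$ so that every $\Phi_0^t$ is $\Lambda/2$-bi-Lipschitz on $Z$. Let $t_j\le T$ be the largest time up to which

$$\Lambda^{-1}|z-z_j^0|\le|\Phi_j^tz-z_j(t)|\le\Lambda|z-z_j^0|\qquad\text{for all }z\in Z.\tag{16}$$

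*Step 1: $\mathfrak d_{t_j}\to0$.* In the supremum defining the defect, vectors $\xi$ bounded away from zero contribute $o(1)$, by Lemma 3.1(a). It remains to consider scales $r_j\to0$ and times $t_j'\le t_j$ with $t_j'\to t'$. We must show that, locally uniformly in $\xi$,

$$r_j^{-2}\mathcal E_j(t_j',r_j\xi)\to\tfrac12\int_0^{t'}\langle A_0\xi,\xi\rangle\,ds .\tag{17}$$

The functions on the left are convex and vanish at zero together with their gradients. By Lemma 3.1(b), it is enough to prove that their Hessians converge in distributions. Thus we need

$$\int_0^{t_j'}\!\!\int\phi(\xi)\,(A_j-A_0)(v_j(s)+r_j\xi)\,d\xi\,ds\to0\qquad\text{for }\phi\in C_c^\infty(\mathbb R^m).\tag{18}$$

Take $\phi_1\in C_c^\infty(\mathbb R^{2n-m})$ with integral one, and put $z_j(s,\zeta)=\Phi_j^s(z_j^0+r_j\zeta)$. Using the coordinates $\Upsilon_s$ and volume preservation, write the inner integral in (18) as

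$$\int k_j(s,\zeta)\,(A_j-A_0)\big(v(s,z_j(s,\zeta))\big)\,d\zeta,$$

where

$$k_j=(\phi\otimes\phi_1)\Big(\frac{\Upsilon_s(z_j(s,\zeta))-\Upsilon_s(z_j(s))}{r_j}\Big)\,\big|\det\Upsilon_s'(z_j(s,\zeta))\big| .$$

By (16), the bounded functions $k_j$ vanish outside a fixed ball $|\zeta|\le R$.

For $|\zeta|\le R$, apply Lemma 3.1(b), lift the mean value through $\Upsilon_s$, and pull it back using (16). This gives

$$\int_0^{t_j}\big|\nabla h_j(v(s,z_j(s,\zeta)))-\nabla h_j(v_j(s))\big|\,ds\le Cr_j\operatorname{av}_{\mathbb B(z_j^0,Cr_j)}(1+\Theta_j)\le Cr_j .$$

Hence the total variation of $k_j(\cdot,\zeta)$ on $[0,t_j]$ is uniformly bounded. Integration by parts in $s$ now bounds the expression in (18) by

$$C\int_{|\zeta|\le R}\Theta_j(z_j^0+r_j\zeta)\,d\zeta\le C\,M\Theta_j(z_j^0)\to0 .$$

*Step 2: $t_j=T$ for large $j$.* Suppose $t_j<T$ along a subsequence. Each vector field is Lipschitz, so maximality of $t_j$ gives solutions $z_j'\ne z_j$ with

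$$\frac{|z_j'(t_j)-z_j(t_j)|}{|z_j'(0)-z_j(0)|}\notin\Big[\frac3{2\Lambda},\frac{2\Lambda}3\Big].$$

Since $\Phi_j\to\Phi_0$ uniformly, we must have $z_j'-z_j\to0$. By Step 1 and Lemma 4.1, a subsequence of these ratios converges to the corresponding ratio for a nonzero solution of (5). That ratio lies in $[2/\Lambda,\Lambda/2]$, a contradiction. ∎

## 5. Extremals of the polyhedral problem

### 5.1. The switching structure

**LEMMA 5.1** *Let $h$ be the support function of $P$. Outside a null set of initial points, every solution with finite defect is regular bang–bang. Every regular bang–bang solution satisfies*

$$\Big|S(t)-\int_0^tA_0(v(s))\,ds\Big|\le2\mathfrak d\qquad\text{for all }t.\tag{19}$$

*Proof.* The field $X_1e$ is the Hamiltonian field of $-\langle v,e\rangle$, so

$$\langle v_zX_1e,e\rangle=0 .\tag{20}$$

Suppose $v$ reaches the relative interior of the normal cone of an edge with direction $e$. By (20), $\langle\dot v,e\rangle$ has the same value for all controls on that edge. If this value is nonzero, every solution crosses into the cone of the adjacent vertex.

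Near such a crossing, $h(v)=\langle u(\tau_k-),v\rangle+\max(\langle e_k,v\rangle,0)$. Direct integration shows that the crossing contributes

$$\frac{\langle e_k,\xi\rangle^2}{2D^k}+o(|\xi|^2)\tag{21}$$

to $\mathcal E$. Letting $\xi\to0$ proves (19) for $t\ne\tau_k$, and right continuity proves it for all $t$.

Now fix a finite list of vertices. The initial points whose solutions begin with this list, through crossings of the above kind, form an open set. Continue these solutions with the last control.

The derivative of $z(t)$ with respect to $z(0)$ is a product of fundamental matrices and jump matrices $I+X_1e_k\,e_k^*v_z/D^k$. The jump matrices have determinant one by (20). Thus $z(0)\mapsto v(t)$ is a submersion.

By the parametric transversality theorem, for almost every $z(0)$ the continued curve $v(\cdot)$ is transversal to the spans of all normal cones of positive codimension. It also avoids these spans at $t=T$, and $v(0)$ avoids them for almost every $z(0)$. There are countably many lists. Hence, outside a null set, each successive switching is again a crossing of the above kind.

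The numbers $|e_k|^2/D^k$ have a positive lower bound depending on $P$. The integrand of $\mathcal E$ is nonnegative, so by (21) infinitely many switchings would force $\mathfrak d=\infty$. ∎

### 5.2. The index of the quadratic form

Write $\omega=(z(0),\beta)$ and $\hat\omega=(\hat z(0),\hat\beta)$.

**LEMMA 5.2** *There are a closed ball $W$ about $\hat\omega$ and $\lambda_0>0$ with the following property. For every normal regular bang–bang extremal with $\omega\in W$ and $\delta,\mathfrak d\le\lambda_0$, the form $\Omega$ is nondegenerate on $\mathcal K$ and has the index of $\Omega^0$ on $\mathcal K^0$.*

*Proof.* We first record two consequences of (A2). The map $(\bar x(0),\bar y)\mapsto K'\bar p$ is onto, since a nonzero $\bar\beta$ annihilating its range would give a solution of (5), (6) with $\bar x=0$. Also, $\Omega^0$ is nondegenerate on $\mathcal K^0$, since the multiplier rule for an element of its kernel gives (5), (6).

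Consider a sequence of extremals with $\omega_j\to\hat\omega$ and $\delta_j,\mathfrak d_j\to0$. We prove the conclusion for large $j$ by an argument of Mosco type. The coefficients $f_x,B,H_{xx},H_{ux}$ converge uniformly. By (19), $S_j(t)\to\int_0^tA_0$ uniformly.

Give the unconstrained variations $g$ the Hilbert norms with squares

$$|\bar x(0)|^2+\sum_k D^k\xi_k^2\qquad\text{and}\qquad|\bar x(0)|^2+\int_0^T|\bar y|^2dt,$$

respectively. Write $\Omega_j=\|\cdot\|^2+R_j$ and $\Omega^0=\|\cdot\|^2+R$. Say that $g_j\rightharpoonup g$ if the norms are bounded, the initial values converge, and $\sum_{\tau_k\le t}e_k\xi_k\to\int_0^t\bar u$ uniformly.

For intervals $I$ and continuous $\phi$, the Cauchy–Schwarz inequality gives

$$\sum_{\tau_k\in I}|e_k\xi_k|\le\|g_j\|\,(C|I|+o(1))^{1/2},$$

$$\Big|\sum_k\langle\phi(\tau_k),e_k\rangle\xi_k\Big|^2\le\sum_kD^k\xi_k^2\ \int\langle dS_j\,\phi,\phi\rangle .$$

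By the Arzelà–Ascoli and Riesz theorems, every bounded sequence has a subsequence with $g_j\rightharpoonup g$ and $\|g\|\le\liminf\|g_j\|$. Under this convergence, variation of constants gives $\bar x_j\to\bar x$ uniformly. Thus the constraints and the bilinear forms $R_j$ pass to the limit.

Call the convergence *strong* if, in addition, $\langle g_j,g_j'\rangle\to\langle g,g'\rangle$ whenever $g_j'\rightharpoonup g'$ along a subsequence. For continuous $\phi$, the choice $\xi_k=\langle e_k,\phi(\tau_k)\rangle/D^k$ converges strongly to $\bar y=A_0^{1/2}\phi$. Such $\bar y$ are dense, so a diagonal argument gives a strong approximation of every $g$. If $g\in\mathcal K^0$, surjectivity of the constraint allows a correction of norm $o(1)$ that places the approximation in $\mathcal K_j$.

Let $\mathcal N\subset\mathcal K^0$ be a maximal negative subspace. Strong approximations of a basis span negative subspaces $\mathcal N_j\subset\mathcal K_j$ of the same dimension.

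Suppose that, along a subsequence, there are unit vectors $g_j\in\mathcal K_j$ which are $\Omega_j$-orthogonal to $\mathcal N_j$ and have $\Omega_j(g_j)\le0$. A weak limit $g\in\mathcal K^0$ is $\Omega^0$-orthogonal to $\mathcal N$, and

$$\Omega^0(g)\le1+R(g)\le0 .$$

Nondegeneracy and maximality of $\mathcal N$ force $g=0$, which gives $1\le0$. Thus $\Omega_j$ is positive definite on the $\Omega_j$-orthogonal complement of $\mathcal N_j$. ∎

### 5.3. The boundary value problem

Let $\Xi_0(\omega)$ be the left side of (4) along the flow $\Phi_0$. Shrink $W$ so that its projection lies in $Z_1$ and $\Xi_0$ is a diffeomorphism on a neighbourhood of $W$.

**LEMMA 5.3** *After decreasing $W$ and $\lambda_0$, the following holds. Let $h\in\mathcal H_\delta$, and let $(z,\beta)$, $(z',\beta')$ be solutions with $\omega,\omega'\in W$ and $\delta,\mathfrak d(z)\le\lambda_0$. Then*

$$\|z'-z\|_\infty+|\beta'-\beta|\le C|\Xi(z',\beta')-\Xi(z,\beta)|,\tag{22}$$

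$$\|z'-z\|_\infty\le C|z'(0)-z(0)| .\tag{23}$$

*Proof.* Otherwise take counterexamples with $\omega_j,\omega_j'\to\hat\omega$, $\delta_j,\mathfrak d(z_j)\to0$ and constants tending to infinity. Divide the differences by the left side of the violated inequality and apply Lemma 4.1.

If (22) fails, the limit is a nonzero solution of (5), (6), contrary to (A2). If (23) fails, the limit is a nonzero solution of (5) that vanishes at $t=0$, which is impossible. ∎

**LEMMA 5.4** *There is $\rho>0$ with the following property. If an extremal of $\mathcal P(P,\gamma)$ satisfies $\|x-\hat x\|_\infty,\ |\gamma|,\ \delta\le\rho$, then each of its multipliers has $\alpha_0>0$, and $\omega\in W$ after normalization to $\alpha_0=1$.*

*Proof.* Take a sequence along which the three quantities tend to zero, and normalize by $\alpha_0+|\beta|=1$. A weak limit $u$ of the controls takes values in $U$ and satisfies $Bu=B\hat u$. Hence $\langle\hat v,u\rangle=h_0(\hat v)$, and so $u=\hat u$.

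Along a subsequence the multipliers converge to a multiplier $(\alpha_0,\beta,\psi)$ of $(\hat x,\hat u)$. Put $v=-B^*\psi^*$. The function $\xi\mapsto\langle v,\nabla h_0(\xi)\rangle$ is maximal at $\xi=\hat v$, so $A_0(\hat v)v=0$. Likewise $A_0(\hat v)\hat v=0$.

Therefore $\bar x=0$, $\bar\psi=\psi-\alpha_0\hat\psi$, $\bar\beta=\beta-\alpha_0\hat\beta$ solve (5), (6). By (A2), $\psi=\alpha_0\hat\psi$ and $\beta=\alpha_0\hat\beta$. In particular $\alpha_0>0$, and the normalized data tend to $\hat\omega$. ∎

Choose a smaller concentric ball $W'\subset\operatorname{int}W$ whose solutions satisfy $\|x-\hat x\|_\infty\le\rho$ for small $\delta$. Let $\Gamma$ be a closed ball about zero of radius less than both $\rho$ and $\frac12\min_{\partial W'}|\Xi_0|$.

**PROPOSITION 5.1** *Let $0<\lambda\le\lambda_0$. For all $\gamma\in\Gamma$ outside a set of measure at most $C_\lambda\delta^{1/12}$, the problem $\mathcal P(P,\gamma)$ has a normal regular bang–bang extremal with $\omega\in W'$ and $\mathfrak d\le\lambda$.*

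*Proof.* We may assume that $\delta$ is small in terms of $\lambda$. First let $h\in\mathcal H_\delta$ be smooth. Its shooting map $\Xi_h$ is continuous and within $C\sqrt\delta$ of $\Xi_0$. By the Brouwer degree, $\Xi_h(W')\supset\Gamma$.

The set $\mathcal B=\{\omega\in W:\mathfrak d>\lambda\}$ is relatively open. By Proposition 4.1, its measure is at most $C_\lambda\delta^{1/12}$. For $\omega\in\mathcal B\cap W'$, let $r(\omega)$ be the distance to $W\setminus\mathcal B$. Since $|\mathcal B|$ is small, the open ball $\mathbb B(\omega,r(\omega))$ lies in $W$, and hence in $\mathcal B$.

By Vitali's lemma, some disjoint family of these balls has fivefold enlargements covering $\mathcal B\cap W'$. Each enlargement lies within distance $6r(\omega)$ of a point of $W\setminus\mathcal B$. By (23), its part in $W$ is mapped into a ball of radius $Cr(\omega)$. Summing the volumes gives

$$|\Xi_h(\mathcal B\cap W')|\le C|\mathcal B| .$$

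Thus the compact set $\Gamma_h=\Gamma\cap\Xi_h(W'\setminus\mathcal B)$ omits a part of $\Gamma$ of measure at most $C_\lambda\delta^{1/12}$.

Apply this to mollifications $h^i$ converging to the support function of $P$. By Fatou's lemma, the same bound holds for the complement of $\limsup_i\Gamma_{h^i}$. For $\gamma$ in this upper limit, a subsequence of the corresponding solutions converges uniformly, with weakly convergent controls. The limit satisfies (3), (4) for $P$, and it has $\omega\in W'$ and $\mathfrak d\le\lambda$.

By (23), the map $\omega\mapsto\gamma$ is single-valued and Lipschitz on the set of such solutions. The null set in Lemma 5.1 therefore removes only a null set of parameters. ∎

### 5.4. Proofs of the main results

*Proof of Theorem 2.2.* Take the extremal given by Proposition 5.1 with $\lambda=\lambda_0$. It is regular bang–bang, which is (b). By Lemma 5.4, every multiplier of every extremal in the $\rho$-neighbourhood is normal and has $\omega\in W$. Inequality (22) then gives (a). Lemma 5.2 and Theorem 2.1 give (c). ∎

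*Proof of Theorem 2.3.* By Proposition 5.1, it suffices to show that the errors tend to zero along every sequence of these extremals with $\delta_j,\mathfrak d_j\to0$ and $\gamma_j\to\gamma$. Since $\Xi_0$ is injective on $W$, we have $z_j\to z_\gamma$. Statement (a) follows from (19).

For (b), Lemma 5.4 applies to $z_j'$, and we may assume $\gamma_j'\to\gamma'$. If $\gamma'\ne\gamma$, uniform convergence proves the claim. If $\gamma_j'=\gamma_j$, then $z_j'=z_j$ by (22).

In the remaining case, divide the differences of $(z,\beta)$ by $|\gamma_j'-\gamma_j|\to0$. The quotients are bounded by (22). By Lemma 4.1, a subsequence converges to the solution of the linearized boundary value problem with right side $\lim(\gamma_j'-\gamma_j)/|\gamma_j'-\gamma_j|$. This solution is unique, because $\Xi_0'$ is invertible on $W$. The quotients for the smooth family have the same limit.

For (c), write the jump condition in (8) as

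$$[Q]^k=\frac{G^*c_kG}{1+\operatorname{tr}(GBc_k)},\qquad\frac{b_{k+}}{D^k}=1+\operatorname{tr}(GBc_k),\qquad G=G(\tau_k+).$$

By (19), $\sum_{\tau_k\in I}|c_k|\le C|I|+o(1)$ uniformly in intervals $I$. In particular $\max_k|c_k|\to0$.

Integrate (8) backward from $Q_T$, and stop if $|Q_j|$ exceeds $\|Q_\gamma\|_\infty+1$. Until then the denominators are $1+o(1)$, and the variation of $Q_j$ on $I$ is at most $C|I|+o(1)$. By (a), every uniform limit solves (7) and thus coincides with $Q_\gamma$. Hence no stopping occurs for large $j$, all $b_{k+}$ are positive, and $Q_j\to Q_\gamma$. Since also $Q_{\gamma_j}\to Q_\gamma$, this proves (c). ∎

## 6. Examples

### 6.1. Mechanical systems

Consider

$$\ddot q=F(t,q,\dot q)+B_0(t,q)u,\qquad\operatorname{rank}B_0=m .$$

Let $\psi_1,\psi_2$ be adjoint to $q,\dot q$. Then $v=-B_0^*\psi_2^*$, and $w$ equals $B_0^*\psi_1^*$ plus terms that do not contain $\psi_1$. The derivative of $(v,w)$ with respect to $(\psi_2,\psi_1)$ is block triangular and has rank $2m$.

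Thus (A3) holds automatically, even for underactuated systems. For instance, Theorems 2.2 and 2.3 apply to a point mass with bounded thrust in a smooth force field, along every normal extremal satisfying (A1) and (A2).

### 6.2. The exponent cannot exceed 1/2

Let $U$ be the unit disc, $T=1$ and $\mathbf i=(1,0)^*$. Consider

$$\ddot q=u,\qquad K(p)=(q(0),\dot q(0)),\qquad J=\langle\mathbf i,\dot q(1)\rangle-|\dot q(1)|^2 .$$

The control $\hat u=\mathbf i$ is extremal, with $\hat v=\mathbf i$ and $A_0=\operatorname{diag}(0,1)$. Equations (5), (6) reduce to $\dot{\bar q}(1)=2A_0\dot{\bar q}(1)$, so (A1)–(A3) hold. The form

$$\Omega^0=\int_0^1\bar y^2\,dt-2\Big(\int_0^1\bar y\,dt\Big)^2$$

has index one.

Let $P$ be an inscribed regular $N$-gon, so that $\delta$ is of order $N^{-2}$. Let $\eta',\eta''$ be the coefficients of $q(1),\dot q(1)$ in $\eta$. For a constant control equal to a vertex $u$, we have

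$$v(t)=2u-b-(1-t)\eta',\qquad b=\mathbf i+\eta''-2\dot q(0).$$

For small $\gamma$ we have $\langle v,u\rangle\ge2/3$. Let $u^\perp$ be a unit vector orthogonal to $u$, and suppose that

$$\langle b,u\rangle>0,\qquad|\langle b,u^\perp\rangle|\le1/N,\qquad|\langle\eta',u^\perp\rangle|\le1/N .\tag{24}$$

Then $|\langle v,u^\perp\rangle|\le2/N<\frac23\tan(\pi/N)$, so $v(t)$ lies in the interior of the normal cone of $u$. The constant control is an extremal with $\mathcal K=\{0\}$, and hence with index zero. It lies in the $\rho$-neighbourhood when $\gamma$ is small and $N$ is large. Such parameters must belong to $E$.

For a fixed positive proportion of the vectors $b$ near $\mathbf i$, some vertex satisfies the first two conditions in (24). The third condition holds for a proportion of order $1/N$ of the vectors $\eta'$. Therefore $|E|\ge c\sqrt\delta$ with $c>0$.

### 6.3. The rank condition cannot be omitted

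In the preceding example, delete the variable $q$ and keep only $x=\dot q$, so that $\dot x=u$. Assumptions (A1) and (A2) still hold, but $w=0$ and (A3) fails.

The parameter $\eta'$ and the third condition in (24) disappear. The exceptional set then has measure bounded away from zero as $N\to\infty$.

## 7. Conclusion

Under (A1)–(A3), the Hausdorff distance alone controls the local structure of the polyhedral problem, outside a set of data of measure $O(\delta^{1/12})$. For the remaining data, the finite switching structure, the strict inequalities $D^k>0$ and uniqueness of the multiplier need not be assumed. The jumps in the Q-test then reproduce the quadratic term of the Riccati equation.

The supremum of the exponents for which Theorem 2.2 holds lies between $1/12$ and $1/2$; we have not determined it. Endpoint inequalities, free end times and zeros of the switching function are not treated here.
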